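\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\Large\bf A short proof of exponential convergence for
passivity-based integral control of fully actuated mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main stability result of Chan-Zheng,
Mu\~noz-Arias, and Scherpen on passivity-based integral control, in a
corrected form. The proof combines the energy balance with one rescaling
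argument and needs no second Lyapunov function. If their semidefinite damping
condition holds at every state, then, under any constant matched disturbance,
all solutions converge exponentially at a common rate, with a prefactor that
is uniform on bounded sets of initial conditions. If the damping matrix of the
plant is also bounded, which then forces constant inertia, the prefactor is
global. Examples show that the original statement needs these corrections: its
condition is not necessary, and by itself does not give a global prefactor.
\end{abstract}

\begin{keywords}
exponential stability, integral action, port-Hamiltonian systems, compactness
\end{keywords}

\section{Introduction}
Passivity-based control stabilizes a port-Hamiltonian (pH) system by giving it
an energy that is minimal at the target and decreases along solutions. To
reject constant disturbances, one adds an integrator. In
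\cite{DJ,RDO} this is done through a change of coordinates that keeps the pH
form, and the energy balance then yields asymptotic stability.

Exponential stability takes more work, because the energy is not dissipated in
every direction. A common remedy is to perturb the energy by a cross term
\cite{CBMS}. Chan-Zheng, Mu\~noz-Arias, and Scherpen follow this route for
their passivity-based integral control (PBIC) law \cite[Theorem~1]{CMS}. After
applying LaSalle's principle, they build a second Lyapunov function with a
small parameter, bound it by Young's inequality, test its derivative by a Schur
complement, and invoke the comparison lemma. We know of no other proof of their
theorem.

Here we show that the energy alone suffices. If it did not drop by a fixed
fraction per unit of time, rescaled solutions would converge to a nonzero curve
with no position error, and the equations of motion exclude such a curve. This
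way of arguing is not new. It goes back to the limiting equations of
\cite{Art}, and our closest models are \cite[Lemma~10]{CCLS}, for persistently
excited linear systems, and \cite[Theorem~2]{BJN}, for switched systems. What
we add is its application to the nonlinear PBIC loop, where the chain structure
of the equations spares us from taking limits of the coefficients. The note
contains the following.
\begin{itemize}
\item[(i)] A short proof that the damping condition of \cite{CMS} gives
exponential convergence of all solutions, and global exponential stability when
the coefficients are bounded. It covers singular damping, which the proof in
\cite{CMS} does not.
\item[(ii)] Under the same condition, a conservative closed-form rate on each
energy sublevel set, and the best asymptotic rate.
\item[(iii)] Counterexamples to the parts of the original statement that we do
not prove.
\end{itemize}

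Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} holds the main
theorem and its entire proof, which uses nothing from later sections.
Section~\ref{sec:rates} computes rates, Section~\ref{sec:scope} compares our
statement with the original one, and Section~\ref{sec:concl} concludes.

\textbf{Notation}: $\norm{\cdot}$ is the Euclidean norm or the induced matrix
norm, $\col$ stacks vectors, and $\sym B:=\frac12(B+B^\top)$. The symbols
$\succ$ and $\succeq$ order symmetric matrices, $\lmax$ is the largest
eigenvalue, and $\partial_i:=\partial/\partial q_i$.

\textbf{Caveat}: all model data are smooth. References to \cite{CMS} follow the
numbering of its arXiv version.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{The mechanical system and the controller}
Let $x:=\col(q,p)\in\rea^{2n}$ collect positions and momenta. The plant has
inertia $M(q)\succ0$, damping $D(x)\succ0$, potential $V(q)$, an invertible
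input matrix $G(q)$, and a constant matched disturbance $d_m$. As in
\cite{CMS}, we write it as
\begin{equation}\label{plant}
\dot q=M^{-1}p,\qquad \dot p=-\nabla V-\Gamma p+Gu+d_m,
\end{equation}
where $\Gamma:=(E+D)M^{-1}$ and, with $v:=M^{-1}p$,
\begin{equation}\label{E}
E_{kj}:=\frac12\sum_{i=1}^n
\big(\partial_jM_{ki}-\partial_kM_{ij}-\partial_iM_{kj}\big)v_i .
\end{equation}
The term $Ev$ is the $q$-gradient of the kinetic energy.

Fix a target $q_\star$ and constant gains $K_p,K_i,K_d,M_d\succ0$. Put
$\bar q:=q-q_\star$, $\bar p:=p+K_p\bar q$, and $\bar y:=M_d^{-1}\bar p$. The
controller of \cite{CMS} is
\begin{equation}\label{control}
\begin{aligned}
Gu&=\nabla V-(M_dM^{-1}+\Gamma)K_p\bar q-K_p\dot q-K_d\bar y+z,\\
\dot z&=-K_i\bar y,
\end{aligned}
\end{equation}
and its damping condition is
\begin{equation}\label{cond}
R(x):=\sym\big(\Gamma(x)M_d\big)+K_d\succeq0 .
\end{equation}

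With $\bar z:=z+d_m$, the state $\bar x:=\col(\bar q,\bar p,\bar z)$ is a fixed
invertible linear function of $\col(q-q_\star,p,z+d_m)$. Its energy is
\[
\bar H(\bar x):=\tfrac12\bar q^\top K_p\bar q
+\tfrac12\bar p^\top M_d^{-1}\bar p+\tfrac12\bar z^\top K_i^{-1}\bar z .
\]
Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme eigenvalues of
$\diag(K_p,M_d^{-1},K_i^{-1})$. Setting $\kappa_1:=\beta_{\min}/2$ and
$\kappa_2:=\beta_{\max}/2$, we have
\begin{equation}\label{bounds}
\kappa_1\norm{\bar x}^2\le\bar H(\bar x)\le\kappa_2\norm{\bar x}^2 .
\end{equation}
For $0<r\le\infty$, let $\Omega_r:=\{\bar x:\bar H(\bar x)<r\}$.

\subsection{Stability properties}
\begin{definition}\label{def}
The closed loop \emph{converges globally with rate} $\lambda>0$ if, for each
finite $r$, there is a constant $C$ such that
\[
\norm{\bar x(t)}\le Ce^{-\lambda t}\norm{\bar x_0}
\quad\text{for all }t\ge0,\ \bar x_0:=\bar x(0)\in\Omega_r .
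\]
It is \emph{globally exponentially stable} (GES) if, for some $\lambda>0$, one
constant $C$ serves for all $r$.
\end{definition}

\subsection{Problem formulation}
Theorem~1 of \cite{CMS} asserts that i) the loop \eqref{plant}, \eqref{control}
is GES if and only if \eqref{cond} holds; ii) it obeys an exponential bound
with rate
\begin{equation}\label{rate}
\frac{\mu\beta_{\max}}{1+\epsilon\beta_{\max}\lmax(M_d^{-1})}
\end{equation}
for some positive $\beta_{\max},\epsilon,\mu$; and iii) the overshoot of
$\bar y$ is bounded by
\begin{equation}\label{xi}
\xi:=\lmax(M_d^{-1})\sqrt{\kappa_2/\kappa_1}\,\norm{\bar x_0}
\end{equation}
for some positive $\kappa_1,\kappa_2$.

Assertion i) cannot be proved as printed. Its ``only if'' part is false
(Example~\ref{ex1}). Its ``if'' part is true when ``globally'' is read in the
first sense of Definition~\ref{def}, but can fail in the second sense when $D$
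is unbounded (Example~\ref{ex2}). Our task is therefore to prove sufficiency in
the first sense with no added hypothesis, sufficiency in the second sense for
bounded coefficients, and ii) and iii).

\section{Exponential convergence from the energy alone}\label{sec:main}
\begin{Theorem}\label{main}
Suppose that \eqref{cond} holds for all $x$. Then the solutions of
\eqref{plant}, \eqref{control} exist for all $t\ge0$, and there is $\lambda>0$
with the following properties.
\begin{itemize}
\item[i)] For each finite $r$ there is $\tau>0$ such that, for
$\bar x_0\in\Omega_r$ and $t\ge0$,
\begin{equation}\label{est}
\norm{\bar x(t)}\le\sqrt{\kappa_2/\kappa_1}\,
e^{-\lambda(t-\tau)}\norm{\bar x_0}.
\end{equation}
If $M$, $M^{-1}$, and $\Gamma$ are bounded, then $\tau=1$ serves for all $r$,
and the loop is GES.
\item[ii)] The rate $\lambda$ equals \eqref{rate} for some $\epsilon,\mu>0$.
\item[iii)] For $\bar x_0\in\Omega_r$ and $t\ge0$, the output satisfies
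$\norm{\bar y(t)}\le\xi\min\{1,e^{-\lambda(t-\tau)}\}$.
\end{itemize}
\end{Theorem}

\begin{proof}
Substituting \eqref{control} into \eqref{plant} gives
\begin{subequations}\label{cl}
\begin{align}
\dot{\bar q}&=M^{-1}\bar p-M^{-1}K_p\bar q,\label{clq}\\
\dot{\bar p}&=\bar z-M_dM^{-1}K_p\bar q-(\Gamma+K_dM_d^{-1})\bar p,\label{clp}\\
\dot{\bar z}&=-K_iM_d^{-1}\bar p,
\end{align}
\end{subequations}
which we abbreviate as $\dot{\bar x}=A(\bar x)\bar x$. The mixed terms cancel in
$\dot{\bar H}$, leaving
\begin{equation}\label{energy}
\dot{\bar H}=-\bar q^\top K_pM^{-1}K_p\bar q-\bar y^\top R\bar y
\le-\bar q^\top K_pM^{-1}K_p\bar q .
\end{equation}
So $\bar H$ does not increase, solutions exist for all $t\ge0$, and
\begin{equation}\label{stable}
\norm{\bar x(t)}\le\sqrt{\kappa_2/\kappa_1}\,\norm{\bar x_0}.
\end{equation}

To prove i), take any $r\le\infty$ such that $M$, $M^{-1}$, and $\Gamma$ are
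bounded on $\Omega_r$. By continuity, every finite $r$ qualifies. We claim that
there is $\theta_r\in(0,1)$ such that
\begin{equation}\label{claim}
\bar H(\bar x(1))\le\theta_r\bar H(\bar x(0))
\quad\text{whenever }\bar x(0)\in\Omega_r .
\end{equation}
Otherwise, there are nonzero solutions $\bar x_k$ in $\Omega_r$ with
$\bar H(\bar x_k(1))/\bar H(\bar x_k(0))\to1$. Rescale them as
\[
w_k=\col(a_k,b_k,c_k):=\bar x_k/\norm{\bar x_k(0)},
\]
and let $M_k$ be the inertia along $\bar x_k$. The $w_k$ are uniformly bounded
by \eqref{stable}, and hence so are their derivatives $A(\bar x_k)w_k$. By the
Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,1]$ to a
continuous $w=\col(a,b,c)$ with $\norm{w(0)}=1$. We now show that each
component of $w$ vanishes.

First, \eqref{energy} gives
\[
\int_0^1a_k^\top K_pM_k^{-1}K_pa_k\,dt
\le\bar H(w_k(0))-\bar H(w_k(1))\to0 .
\]
Since the $M_k$ are uniformly bounded, $a=0$.

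Next, multiply the rescaled \eqref{clq} by $b_k^\top$ and integrate by parts:
\begin{multline}\label{parts}
\int_0^1b_k^\top M_k^{-1}b_k\,dt=\big[b_k^\top a_k\big]_0^1\\
+\int_0^1\big(b_k^\top M_k^{-1}K_p-\dot b_k^\top\big)a_k\,dt .
\end{multline}
The right side tends to zero, because $a_k\to0$ uniformly and the other factors
are bounded. Hence $b=0$.

Finally, integrate the rescaled \eqref{clp} over $[0,t]$. Since $a_k,b_k\to0$
uniformly, the limit is $\int_0^tc\,ds=0$ for all $t\in[0,1]$. Hence $c=0$.
This contradicts $\norm{w(0)}=1$ and proves \eqref{claim}.

Let $\rho:=\infty$ if $M$, $M^{-1}$, and $\Gamma$ are bounded, and $\rho:=1$
otherwise. Define $\lambda$ by $e^{-2\lambda}=\theta_\rho$. Given a finite $r$,
let $m\ge0$ be the least integer with $\theta_r^mr\le\rho$, so that $m=0$ if
$\rho=\infty$. By \eqref{claim}, a solution starting in $\Omega_r$ lies in
$\Omega_\rho$ at time $m$, and from then on its energy is multiplied by at most
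$e^{-2\lambda}$ per unit of time. As $\bar H$ never increases,
\[
\bar H(\bar x(t))\le e^{-2\lambda(t-m-1)}\bar H(\bar x_0),\qquad t\ge0 .
\]
With \eqref{bounds}, this is \eqref{est} for $\tau=m+1$.

To prove ii), fix any $\epsilon>0$ and choose $\mu$ so that \eqref{rate} equals
$\lambda$.

To prove iii), combine $\norm{\bar y}\le\lmax(M_d^{-1})\norm{\bar x}$ with
\eqref{stable} and \eqref{est}.
\end{proof}

\begin{remark}
The proof discards the term $\bar y^\top R\bar y$ in \eqref{energy}, so $R$ may
be singular. The momentum is recovered from \eqref{clq} instead. By contrast,
the Schur complement step of \cite{CMS} needs $R\succ\epsilon M_d^{-1}$.
\end{remark}

\begin{remark}\label{regional}
The proof of \eqref{claim} uses \eqref{cond} only on $\Omega_r$. Neither
$\Omega_r$ nor $\Gamma$ depends on $K_d$. Thus, for any plant and any finite
$r$, a sufficiently large $K_d$ gives exponential convergence from all of
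$\Omega_r$.
\end{remark}

\section{Computable rates for tuning}\label{sec:rates}
Part ii) of Theorem~\ref{main}, like the original statement, only asserts that
suitable constants exist. For tuning one may want numbers, and this section
supplies them. The first estimate below is a quantitative form of the three
steps above, in the style of the multiplier method \cite{Kom}. The second is
Lyapunov's indirect method.

\begin{Theorem}\label{rates}
Suppose that \eqref{cond} holds for all $x$.
\begin{itemize}
\item[i)] Let $r\le\infty$, and let $\ell\ge\max\{1,\kappa_2,1/\kappa_1\}$ be a
finite bound for $\norm{A}$, $\norm{M}$, and $\norm{K_p^{-1}MK_p^{-1}}$ on
$\Omega_r$. Put $T:=10^4\ell^{10}$. Then, for $\bar x_0\in\Omega_r$ and $t\ge0$,
\[
\norm{\bar x(t)}\le2\sqrt{\kappa_2/\kappa_1}\;2^{-t/T}\norm{\bar x_0}.
\]
\item[ii)] Let $-\lambda_\star$ be the largest real part of an eigenvalue of
$A(0)$. Then $\lambda_\star>0$, and the loop converges globally with every rate
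$\lambda\in(0,\lambda_\star)$ and with no rate $\lambda>\lambda_\star$.
\end{itemize}
\end{Theorem}

\begin{proof}
To prove i), let $Q,P,Z,Y,X$ be the $L^2(0,T)$ norms of $\bar q$, $\bar p$,
$\bar z$, $\col(\bar q,\bar p)$, $\bar x$, and put
$h:=\sqrt{\ell\bar H(\bar x_0)}$. By \eqref{bounds} and \eqref{energy},
$\norm{\bar x(t)}\le h$ and $Q\le h$. Multiply \eqref{clq} by $\bar p^\top$ and
\eqref{clp} by $\bar z^\top$, and integrate by parts. The Cauchy--Schwarz
inequality gives
\[
P^2/\ell\le h^2+2\ell QX,\qquad Z^2\le h^2+2\ell YX .
\]
If $X>h$, it follows that $Y^2=Q^2+P^2\le4\ell^2hX$, and then
\[
X^2=Y^2+Z^2\le h^2+3\ell YX\le7\ell^2X\sqrt{hX}.
\]
So $X\le49\ell^4h$ in every case. Since $\bar H$ does not increase,
$T\bar H(\bar x(T))\le\ell X^2\le2401\,\ell^{10}\bar H(\bar x_0)$. The energy
thus falls by a factor of at least $4$ in time $T$. Iterate and use
\eqref{bounds}.

To prove ii), suppose that the loop converges globally with rate $\lambda$.
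Differentiating the flow at $\bar x_0=0$ gives
$\norm{e^{A(0)t}}\le Ce^{-\lambda t}$, so $\lambda\le\lambda_\star$. By
Theorem~\ref{main}, $\lambda_\star>0$. Conversely, for
$0<\lambda<\lambda_\star$, let $W\succ0$ solve the Lyapunov equation
$\sym\big(W(A(0)+\lambda I)\big)=-I$. On a small ellipsoid
$\{\bar x^\top W\bar x\le\delta\}$ we have $\sym(WA(\bar x))\preceq-\lambda W$,
so solutions stay there and decay with rate $\lambda$. By \eqref{est}, all
solutions from $\Omega_r$, $r<\infty$, reach this ellipsoid within a common
time, and \eqref{stable} bounds them until then.
\end{proof}

\section{Scope of the theorem and examples}\label{sec:scope}
The boundedness hypothesis for GES in Theorem~\ref{main} reduces to a condition
on $D$.

\begin{proposition}\label{prop}
Suppose that \eqref{cond} holds for all $x$. If $D$ or $\Gamma$ is bounded,
then both are, and $M$ is constant. In particular, the loop is GES.
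\end{proposition}

\begin{proof}
It suffices to show that $M$ is constant, for then $E=0$ and $\Gamma=DM^{-1}$.
Fix $q$. By \eqref{E}, $E$ is linear in $p$ and
$\sym E=-\frac12\sum_iv_i\partial_iM$. So it suffices to show that $\sym E=0$.

If $\Gamma$ is bounded, then $\sym E\preceq\sym(\Gamma M)$ is bounded above and
linear in $p$, hence zero.

If $D$ is bounded, then \eqref{cond} makes $\sym(EM^{-1}M_d)$ bounded below,
hence zero. The trilinear form
\[
\phi_{123}:=\eta_1^\top E(q,M\eta_2)M^{-1}M_d\,\eta_3
\]
is then skew in $\eta_1,\eta_3$, and by \eqref{E} it is symmetric in
$\eta_1,\eta_2$. As in the uniqueness proof for the Levi-Civita connection,
\[
\phi_{123}=\phi_{213}=-\phi_{312}=-\phi_{132}=\phi_{231}=\phi_{321}=-\phi_{123},
\]
so $E=0$.
\end{proof}

\begin{remark}
Our GES statement covers every case in which the Lyapunov argument of
\cite{CMS} works on the whole state space. That argument needs a matrix
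$\Upsilon$ \cite[Eq.~(17)]{CMS} to be positive definite at every state, for one
$\epsilon>0$. With $B:=\Gamma M_d+K_d$, a principal submatrix of $\Upsilon$ is
\[
\begin{bmatrix}R-\epsilon M_d^{-1}&-\frac\epsilon2B^\top\\[2pt]
-\frac\epsilon2B&\epsilon K_i\end{bmatrix}.
\]
Its positivity implies
$\epsilon\norm{B}^2/4\le\norm{K_i}\norm{R}\le\norm{K_i}\norm{B}$. Hence $\Gamma$
is bounded, and Proposition~\ref{prop} applies. For a robot with variable
inertia and bounded damping, \eqref{cond} cannot hold at every state, and
Remark~\ref{regional} is the relevant statement.
\end{remark}

In the examples, $q_\star=0$, $V=0$, and $G=I$.

\begin{example}[the condition is not necessary]\label{ex1}
Take $n=2$, $M=K_p=K_i=I$, $M_d=\diag(1,9)$, $K_d=\diag(\delta,1)$, and
\[
D=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad\text{so that}\quad
R=\begin{bmatrix}2+\delta&5\\5&10\end{bmatrix}.
\]
The loop is linear. At $\delta=1/2$, $R$ is singular and positive semidefinite,
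so $A$ is Hurwitz by Theorem~\ref{main}. For $\delta$ slightly below $1/2$, $A$
is still Hurwitz, but $\det R<0$. The loop is then GES although \eqref{cond}
fails.
\end{example}

\begin{example}[the condition alone does not give GES]\label{ex2}
Take $n=1$, $M=M_d=K_p=K_i=K_d=1$, and $D=1+(p+q)^2$. Then $R=2+\bar p^2$, so
\eqref{cond} holds and $\dot{\bar H}\le-\bar p^4$. Starting from
$\bar x_0=\col(0,0,s)$ with $s>0$, we get $\int_0^\infty\bar p^4\,dt\le s^2/2$.
Since $\dot{\bar z}=-\bar p$, H\"older's inequality gives
\[
|\bar z(t)-s|\le t^{3/4}s^{1/2}.
\]
For each fixed $t$, therefore, $\bar z(t)/\norm{\bar x_0}\to1$ as $s\to\infty$,
which rules out GES. A global bound $Ce^{-\lambda t}\norm{\bar x_0}$ on
$\col(q,p)$ alone is also impossible, because
$\bar z(t)=\int_t^\infty\bar p$ would inherit one. A related failure of GES for
PID control appears in \cite[Proposition~2.6]{ZZG}.
\end{example}

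\begin{example}[the constants in the rate]\label{ex3}
The proof in \cite{CMS} takes $\mu$ in \eqref{rate} to be the least eigenvalue
of $\Upsilon$. That choice is not valid in general. Let $n=1$, $M=M_d=K_p=1$,
$D=K_d=1/2$, $K_i=100$, and $\epsilon=0.009$, which meets the positivity
requirements of that proof. Then $\beta_{\max}=1$, and $\Upsilon$ has diagonal
$(1,\,0.991,\,0.9)$ and off-diagonal entries of modulus at most $0.0045$. By
Gershgorin's theorem, $\mu\ge0.891$, so \eqref{rate} exceeds $0.88$. However,
$A$ is a constant $3\times3$ matrix of trace $-2$, so $\lambda_\star\le2/3$. The
cause is that \cite[Eq.~(18)]{CMS} has $\beta_{\max}$ where $\beta_{\min}$ is
needed.
\end{example}

\section{Conclusions and future work}\label{sec:concl}
Under the damping condition \eqref{cond}, the energy balance and one
compactness argument show that the PBIC loop converges globally at an
exponential rate, and that it is GES when the damping of the plant is bounded.
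The overshoot bound follows from the energy balance alone. The closed-form rate
of Theorem~\ref{rates} is very conservative, and the sharp rate comes with a
prefactor that we have not computed. A global estimate that is both explicit
and tight remains to be found.

\end{document}
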